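\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\proj}{proj}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\def\R{\mathbb{R}}\def\Z{\mathbb{Z}}\def\TT{\mathbb{T}}
\def\bv{\bm{b}}\def\cv{\bm{c}}\def\dv{\bm{d}}\def\e{\bm{e}}
\def\gv{\bm{g}}\def\p{\bm{p}}\def\uv{\bm{u}}\def\vv{\bm{v}}
\def\w{\bm{w}}\def\x{\bm{x}}\def\y{\bm{y}}
\def\A{\bm{A}}\def\I{\bm{I}}\def\Th{\bm{\Theta}}
\def\bpsi{\bm{\psi}}\def\bxi{\bm{\xi}}
\def\bom{\bm{\omega}}\def\bal{\bm{\alpha}}
\def\lmin{\underline{\lambda}}\def\lmax{\bar{\lambda}}
\def\eps{\varepsilon}

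\begin{document}
\title{Minimax Tracking in Online Optimization\\ With and Without an Internal Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study how accurately a moving minimizer can be tracked, with one gradient per step, when the cost is an oscillating nominal term plus an arbitrary perturbation. Bastianello, Carli and Zampieri bounded the asymptotic error for a quadratic nominal term, given its internal model and a controller meeting a stability and a small gain condition. We remove these requirements. A single algorithm, which is given no frequencies and no constants, has asymptotic error at most $2\delta/\sigma$ whenever the nominal cost is smooth and $\sigma$-strongly convex with an almost periodic minimizer, and the gradient of the perturbation is bounded by $\delta$. No deterministic algorithm has a better guarantee, even on quadratic nominal costs with a known model. For perturbations of a quadratic whose gradient grows linearly, our bound holds on the largest possible range of gains and is optimal up to an explicit factor. When the model is known, a second algorithm attains the exact minimax gradient norm. If the perturbed costs retain the nominal strong convexity, knowing the model reduces the minimax tracking error by a factor of exactly two. The model-free result is asymptotic, and its algorithm is not computationally efficient.
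\end{abstract}

\section{Introduction}\label{sec:introduction}
Many tasks in control, signal processing and learning call for minimizing a cost that changes while it is being minimized \cite{survey}. The aim is then to follow the solutions
\begin{equation}\label{eq:problem}
	\x_k^* \in \argmin_{\x \in \R^n} f_k(\x), \qquad k=0,1,2,\ldots
\end{equation}
\emph{Unstructured} methods use no description of how $f_k$ evolves, and their error bounds scale with the speed of $\x_k^*$ \cite{madden}. \emph{Structured} methods use such a description to cancel the predictable part of the motion.

Our starting point is the structured method of Bastianello, Carli and Zampieri \cite{bcz}, a linear controller containing an internal model of the cost. It tracks quadratic problems exactly. Their main convergence result \cite[Proposition~3]{bcz} concerns quadratics with an arbitrary time-varying perturbation, and bounds the error under three conditions: the controller contains the model, it is robustly stabilizing, and it has small gain. The bound depends on the controller, whose existence is assumed. We ask \emph{what is the smallest error that any algorithm can guarantee under such perturbations, and whether the model is needed to attain it}.

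We first review the work closest to this question. The necessity of an internal model for exact tracking, within a class of finite-dimensional algorithms, is established in \cite{imp}. For a known model, limits on the convergence rate are derived in \cite{rates}, and linear algorithms for smooth strongly convex costs are synthesized in \cite{synthesis}. The method of \cite{simbo} identifies the model online, and is analyzed for unperturbed quadratics under persistent excitation. Stochastic descriptions of the cost or of the gradient noise are considered in \cite{casti,tripathi}, while \cite{hjno} treats directly observed oscillations of unknown frequency in random noise. To our knowledge, neither the optimal worst-case error under persistent arbitrary perturbations, nor its dependence on knowledge of the model, has been determined.

We borrow several ideas. Discarding hypotheses that contradict the data is the principle of unfalsified control \cite{safonov}. Our model-based algorithm applies Yakubovich's method of recursive goal inequalities \cite{yakubovich}, which Sokolov has used to attain optimal worst-case performance in adaptive control \cite{sokolov}. Such arguments show that large errors occur finitely often because each one excludes a ball from a bounded parameter set. This fails for unknown frequencies, since two arbitrarily close frequencies eventually produce different signals. The main new step of this paper, Lemma~\ref{lem:feasibility}, replaces that count with a recurrence argument.

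\begin{example}[Oscillating target]\label{ex:target}
Let $f_k(x)=\frac12(x-\sin(\omega k)-d_k)^2$, with arbitrary $|d_k|\leq\delta\leq1$. Our results show that the best possible guarantee on the asymptotic error is $\delta$ if $\omega$ is known. It is $2\delta$ if $\omega$ is unknown, and it remains $2\delta$ if $\omega$ is known to any finite precision.
\end{example}

The parameters below are those of \cite{bcz}: $\lmin$ bounds the nominal curvature from below, $\beta$ bounds the linear term, and the gradient of the perturbation has norm at most $\delta+\gamma\norm{\x}$. For $\gamma<\lmin$ we set
\begin{equation}\label{eq:constants}
	\Delta:=\delta+\frac{\beta\gamma}{\lmin},\qquad E:=\frac{2\Delta}{\lmin-\gamma}.
\end{equation}
Our contributions are as follows.
\begin{enumerate}
	\item We construct one algorithm, depending only on $n$, whose asymptotic tracking error is at most $E$ (Proposition~\ref{pr:main}, the main result). The guarantee extends to non-quadratic nominal costs, to infinitely many frequencies, and to drifting frequencies.

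	\item Given the model and the constants, an inexpensive algorithm achieves $\limsup_k\norm{\nabla f_k(\x_k)}\leq\Delta$ (Proposition~\ref{pr:model}). This improves by a factor of at least $2\lmin/(\lmin-\gamma)$ on what the small gain argument of \cite{bcz} can guarantee with any controller (Remark~\ref{rem:art}).

	\item We prove lower bounds for all deterministic algorithms (Propositions~\ref{pr:lower} and~\ref{pr:inexact}). The value $\Delta$ is exactly minimax. For $\beta\geq\delta$, the value $E$ is exactly minimax if $\gamma=0$. If $\gamma>0$, it is minimax up to the factor $1+3\gamma/\lmin$, provided that nominal curvatures up to $\lmin+2\gamma$ are allowed.
\end{enumerate}

\paragraph*{Outline}
Section~\ref{sec:design} states the assumptions and constructs the algorithms, which are analyzed in section~\ref{sec:convergence}. Section~\ref{sec:lower} contains the lower bounds, and section~\ref{sec:conclusions} lists what remains open. The two lemmas behind the main result are proved in the appendix.

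\paragraph*{Notation}
Bold letters stand for vectors and matrices, $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_F$ for the Frobenius norm. The projection onto a closed convex set $\mathcal{S}$ in these norms is $\proj_{\mathcal{S}}$. We write $(a)_+=\max\{a,0\}$. The torus $\TT^d=\R^d/\Z^d$ carries the maximum metric.

\section{Robust Online Optimization}\label{sec:design}
We consider two classes of differentiable costs. The first is that of \cite[Assumption~3]{bcz}.

\begin{assumption}[Perturbed quadratic]\label{as:quadratic}
We have
$$
	f_k(\x)=\tfrac12\x^\top\A\x+\bv_k^\top\x+\varphi_k(\x),
$$
where:
\begin{enumerate}
	\item[(i)] $\lmin\I\preceq\A=\A^\top\preceq\lmax\I$, with $\lmin>0$;
	\item[(ii)] $\norm{\bv_k}\leq\beta$, and the $\mathcal{Z}$-transform of $\bv_k$ is rational, with a real denominator $B_\mathrm{D}(z)$ whose roots lie in the closed unit disk;
	\item[(iii)] $\varphi_k=\varphi_k'+\varphi_k''$, with $\norm{\nabla\varphi_k'(\x)}\leq\delta$ and $\norm{\nabla\varphi_k''(\x)}\leq\gamma\norm{\x}$ for all $\x$.
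\end{enumerate}
\end{assumption}

Throughout we take $\gamma<\lmin$. This cannot be relaxed, since otherwise $\A=\lmin\I$ and $\varphi_k''=-\frac{\lmin}{2}\norm{\cdot}^2$ are allowed, and $f_k$ need not have a minimizer.

To describe the second class, for an integer $\ell\geq1$ let $\mathcal{T}_\ell$ be the set of sequences
$$
	\vv_k=\sum_{a=1}^{\ell}\cv_a\cos\big(2\pi(\omega_a k+\phi_a)\big),\qquad \sum_{a=1}^\ell\norm{\cv_a}\leq\ell,
$$
with $k\in\Z$, $\cv_a\in\R^n$ and $\omega_a,\phi_a\in\TT$. These sets increase with $\ell$, and every finite sum of sinusoids belongs to one of them.

\begin{definition}\label{def:lap}
A sequence $\{\uv_k\}$ is \emph{locally almost periodic} if for each $\eps>0$ there is an $\ell$ with the following property. For all large $k$, some $\vv\in\mathcal{T}_\ell$, which may depend on $k$, satisfies $\norm{\uv_j-\vv_j}\leq\eps$ for $k-\log k\leq j\leq k$.
\end{definition}

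Such sequences are bounded, and the class is closed under linear maps. It contains every $\bv_k$ of Assumption~\ref{as:quadratic}(ii), which is a finite sum of sinusoids plus a vanishing term. It contains all almost periodic sequences, that is, uniform limits of finite sums of sinusoids. It also contains chirps such as $\cos(k^{3/2})$, whose phase is affine on the window up to $O(k^{-1/2}\log^2k)$.

\begin{assumption}[General problem]\label{as:general}
There are a locally almost periodic sequence $\{\uv_k\}$ and $R\geq0$ with the following property. For each $\eps>0$ there is $c>0$ such that, for all large $k$ and all $\x$ with $\norm{\x-\uv_k}\geq R+\eps$,
\begin{equation}\label{eq:outward}
	\ip{\nabla f_k(\x)}{\x-\uv_k}>c\norm{\nabla f_k(\x)}.
\end{equation}
\end{assumption}

Thus the gradient points outward outside a tube of radius $R$ around $\uv_k$, and is unrestricted inside it. Convexity is not required. By~\eqref{eq:outward}, for large $k$ the cost has a minimizer, and all its stationary points are within $R+\eps$ of $\uv_k$. Below, $\x_k^*$ is any minimizer.

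\begin{remark}[Gradient oracle]
An \emph{algorithm} is any deterministic rule that selects $\x_k$ from $\e_0,\ldots,\e_{k-1}$, where $\e_j:=\nabla f_j(\x_j)$. As in \cite{bcz}, the query point is also the output, so any probing counts toward the tracking error.
\end{remark}

\begin{remark}[State of the art]\label{rem:art}
For a strictly proper stabilizing controller $C(z)=C_\mathrm{N}(z)/B_\mathrm{D}(z)$, the bound of \cite[Proposition~3]{bcz} is
\begin{equation}\label{eq:old}
	G_1\,\frac{\delta+\beta\gamma G_2}{1-\gamma G_2},\qquad\text{provided that }\gamma G_2<1,
\end{equation}
where $G_1$ and $G_2$ are the gains of $(\I-C\A)^{-1}$ and $C(\I-C\A)^{-1}$. Two corrections are needed before comparing with it. First, its proof estimates $\limsup_k\norm{\e_k}$, so one must still divide by a strong convexity modulus to bound the tracking error. Second, the gains must be peak-to-peak gains \cite{dahleh} rather than $H_\infty$ norms. Indeed, take $n=1$, $\A=1$, $\bv_k=0$ and $C(z)=-1/(2z-2)$. The $H_\infty$ version of~\eqref{eq:old} is $4\delta/3$. Yet $\varphi_k(x)=\pm\delta x$, with the sign switched after longer and longer intervals, gives the error $2\delta$.

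With these corrections the argument of \cite{bcz} is valid. Suppose now that $\lmin$ is an eigenvalue of $\A$ and that $B_\mathrm{D}$ has a root $\zeta$ of modulus one. The function $(1-\lmin C)^{-1}$ equals $1$ at infinity and $0$ at $\zeta$, so its impulse response has absolute sum at least $2$. The function $C(1-\lmin C)^{-1}$ equals $-1/\lmin$ at $\zeta$. Hence $G_1\geq2$ and $G_2\geq1/\lmin$, and \emph{for every controller} the gradient bound~\eqref{eq:old} is at least $2\lmin\Delta/(\lmin-\gamma)=\lmin E$.
\end{remark}

\subsection{Online algorithm with an internal model}
Suppose that Assumption~\ref{as:quadratic} holds and that $B_\mathrm{D},\lmin,\beta,\delta,\gamma$ are known. The bounded real sequences whose $\mathcal{Z}$-transform can be written with denominator $B_\mathrm{D}$ form a finite-dimensional space. Stacking a basis in a vector $\bpsi_k$, we have $\bv_k=\Th\bpsi_k$ for an unknown matrix $\Th$. Define $\nu=\beta^2/\lmin^2+\sup_k\norm{\bpsi_k}^2$ and the closed convex sets
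$$
	\mathcal{M}=\{\hat\A:\hat\A=\hat\A^\top\succeq\lmin\I\},\quad
	\mathcal{C}_k=\{\hat\Th:\norm{\hat\Th\bpsi_k}\leq\beta\}.
$$
Starting from $\hat\A_0=\lmin\I$ and $\hat\Th_0=\bm0$, the algorithm is
\begin{subequations}\label{eq:alg-model}
\begin{align}
	\x_k&=-\hat\A_k^{-1}\hat\Th_k\bpsi_k,\\
	\gv_k&=\big(\norm{\e_k}-\delta-\gamma\norm{\x_k}\big)_+\,\e_k/\norm{\e_k},\\
	\hat\A_{k+1}&=\proj_{\mathcal{M}}\big(\hat\A_k+\gv_k\x_k^\top/\nu\big),\\
	\hat\Th_{k+1}&=\proj_{\mathcal{C}_{k+1}}\big(\hat\Th_k+\gv_k\bpsi_k^\top/\nu\big),
\end{align}
\end{subequations}
with $\gv_k=\bm0$ if $\e_k=\bm0$. The first projection symmetrizes and clips eigenvalues, and the second is a rank-one correction.

\subsection{Designing the probing signal}
Without a model we need a probing signal that does not synchronize with any set of frequencies. Let $\alpha_1,\ldots,\alpha_n$ be the square roots of the first $n$ primes, so that $1,\alpha_1,\ldots,\alpha_n$ are rationally independent, and set
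$$
	\bxi_k=\big(\tan(\pi\alpha_1k^2),\ldots,\tan(\pi\alpha_nk^2)\big).
$$
We also fix the constants
\begin{equation}\label{eq:eta}
	\eta_\ell=\frac{1}{128\,\ell^7},\qquad N_\ell=64\,\ell^4+1.
\end{equation}

\begin{lemma}[Recurrence with probing]\label{lem:recurrence}
For each $\ell\geq1$ there is an integer $T_\ell\geq1$ with the following property. Given $j\in\Z$, a point $\p$ with $\norm{\p}\leq\ell$, and at most $2n+2$ sequences in $\mathcal{T}_\ell$, there is an integer $j'\in[j-T_\ell,j)$ such that
$$
	\norm{\bxi_{j'}-\p}\leq\eta_\ell\quad\text{and}\quad\norm{\vv_{j'}-\vv_j}\leq\eta_\ell
$$
for each of the given sequences $\vv$.
\end{lemma}

The essential point is that $T_\ell$ does not depend on the frequencies.

\subsection{Online algorithm without an internal model}
The algorithm keeps a list of candidate tubes, and probes as freely as it can while staying near all those that the data have not refuted.

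\subsubsection*{Blocks and levels}
Let $k_0=0$ and $k_{i+1}=k_i+\lceil\frac13\log(i+2)\rceil$. \emph{Block} $i$ consists of the times $k_i\leq k<k_{i+1}$. Its \emph{level} $\ell_i$ is the largest $\ell\geq1$ such that
\begin{equation}\label{eq:level}
	N_\ell T_\ell\leq k_i-k_{i-1},
\end{equation}
with $\ell_i=0$ if $i=0$ or if there is no such $\ell$. The levels are non-decreasing and tend to infinity. Since $k_i\geq i$, for large $i$ we have
\begin{equation}\label{eq:window}
	k-\log k\leq k_{i-1}\qquad\text{for all $k$ in block $i$}.
\end{equation}

\subsubsection*{Tubes}
A \emph{tube} is a pair $(\vv,r)$ of a center sequence and a radius. If $\ell_i=0$, let $\mathcal{H}_i=\emptyset$. Otherwise fix a finite set $\mathcal{H}_i\subset\mathcal{T}_{\ell_i}\times[0,\ell_i]$ that approximates every element of this product to within $1/\ell_i$, both in the radius and in the center at all times in $[k_{i-1},k_{i+1})$. A fine enough grid of the compact parameter set will do.

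A tube $(\vv,r)$ is \emph{$\ell$-refuted at time $j$} if
\begin{equation}\label{eq:refuted}
	\norm{\x_j-\vv_j}>r\quad\text{and}\quad\ip{\e_j}{\x_j-\vv_j}\leq\norm{\e_j}/\ell.
\end{equation}
It is then also $\ell'$-refuted for $1\leq\ell'\leq\ell$.

\subsubsection*{Update}
For $k$ in block $i$, let $\mathcal{U}_k$ be the set of tubes in $\mathcal{H}_i$ that are not $\ell_i$-refuted at any time in $[k_{i-1},k)$. The output is
\begin{subequations}\label{eq:alg-free}
\begin{align}
	\mathcal{S}_k&=\bigcap_{(\vv,r)\in\mathcal{U}_k}\{\x:\norm{\x-\vv_k}\leq r+3/\ell_i\},\\
	\x_k&=\proj_{\mathcal{S}_k}(\bxi_k),
\end{align}
\end{subequations}
where $\mathcal{S}_k=\R^n$ if $\mathcal{U}_k=\emptyset$. The next lemma shows that $\mathcal{S}_k$ is never empty. The algorithm therefore never has to choose among competing models.

\begin{lemma}[Feasibility]\label{lem:feasibility}
Whatever vectors $\e_0,\e_1,\ldots$ it receives, algorithm~\eqref{eq:alg-free} is well defined. Moreover, for every $i$ and every $k$ in block $i$ there is a point $\y$ such that
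\begin{equation}\label{eq:feasible}
	\norm{\y-\vv_k}\leq r+1/\ell_i\qquad\text{for all }(\vv,r)\in\mathcal{U}_k.
\end{equation}
\end{lemma}

\begin{remark}[Computational cost]
Each step of~\eqref{eq:alg-free} is a projection onto an intersection of finitely many balls. However, the levels grow extremely slowly and the transient may be large. The algorithm shows what accuracy is achievable, and we do not propose it as a practical method. Being time-varying with growing memory, it lies outside the class for which \cite{imp} proves an internal model necessary.
\end{remark}

\section{Convergence Analysis}\label{sec:convergence}
We begin with the model-based algorithm and then turn to the main result.

\subsection{Convergence with an internal model}

\begin{proposition}[Convergence of~\eqref{eq:alg-model}]\label{pr:model}
Under Assumption~\ref{as:quadratic}, the output of~\eqref{eq:alg-model} satisfies
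$$
	\sum_{k=0}^\infty\big(\norm{\e_k}-\Delta\big)_+^2\leq\nu\big(\norm{\A-\lmin\I}_F^2+\norm{\Th}_F^2\big).
$$
In particular $\limsup_k\norm{\e_k}\leq\Delta$. If the $f_k$ are $\sigma$-strongly convex, then $\limsup_k\norm{\x_k-\x_k^*}\leq\Delta/\sigma$.
\end{proposition}
\begin{proof}
Since $\hat\A_k\in\mathcal{M}$ and $\hat\Th_k\in\mathcal{C}_k$, we have $\norm{\x_k}\leq\beta/\lmin$. Hence $\norm{\x_k}^2+\norm{\bpsi_k}^2\leq\nu$ and $(\norm{\e_k}-\Delta)_+\leq\norm{\gv_k}$. With $\dv_k=\nabla\varphi_k(\x_k)$, the choice of $\x_k$ gives
$$
	(\hat\A_k-\A)\x_k+(\hat\Th_k-\Th)\bpsi_k=-(\e_k-\dv_k),
$$
and the choice of $\gv_k$ gives
$$
	\ip{\gv_k}{\e_k-\dv_k}\geq\norm{\gv_k}\big(\norm{\e_k}-\delta-\gamma\norm{\x_k}\big)=\norm{\gv_k}^2.
$$
Let $V_k=\norm{\hat\A_k-\A}_F^2+\norm{\hat\Th_k-\Th}_F^2$. As $\A\in\mathcal{M}$ and $\Th\in\mathcal{C}_{k+1}$, the projections do not increase these distances, so
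$$
	V_{k+1}\leq V_k-\frac2\nu\ip{\gv_k}{\e_k-\dv_k}+\frac{\norm{\gv_k}^2}{\nu}\leq V_k-\frac{\norm{\gv_k}^2}{\nu}.
$$
Summing over $k$ proves the first claim. The last follows from $\sigma\norm{\x_k-\x_k^*}\leq\norm{\e_k}$.
\end{proof}

\subsection{Convergence for the general problem~\eqref{eq:problem}}

\subsubsection{Main convergence result}
Given Lemma~\ref{lem:feasibility}, it remains to show that a tube close to the true one is never refuted.

\begin{proposition}[Convergence of~\eqref{eq:alg-free}]\label{pr:main}
Let $\{\x_k\}$ be the output of algorithm~\eqref{eq:alg-free}, which depends only on $n$.
\begin{enumerate}
	\item[(a)] Under Assumption~\ref{as:general},
	$$
		\limsup_{k\to\infty}\norm{\x_k-\uv_k}\leq R,\quad
		\limsup_{k\to\infty}\norm{\x_k-\x_k^*}\leq2R.
	$$
	\item[(b)] Under Assumption~\ref{as:quadratic}, for every $\gamma<\lmin$,
	\begin{equation}\label{eq:main}
		\limsup_{k\to\infty}\norm{\x_k-\x_k^*}\leq E=2\,\frac{\delta+\beta\gamma/\lmin}{\lmin-\gamma}.
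	\end{equation}
	The same bound holds if $\{\bv_k\}$ is any locally almost periodic sequence with $\norm{\bv_k}\leq\beta$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Fix $\eps>0$ and take $c\leq\eps$ as in~\eqref{eq:outward}. Let $k$ be in block $i$, with $i$ large, so that $1/\ell_i\leq c/4$ and~\eqref{eq:outward} holds from time $k_{i-1}$ on. Apply Definition~\ref{def:lap} with accuracy $c/4$, and use~\eqref{eq:window} and the approximation property of $\mathcal{H}_i$. For large $i$ we obtain $(\vv,r)\in\mathcal{H}_i$ such that $R+2\eps\leq r\leq R+3\eps$ and
$$
	\norm{\vv_j-\uv_j}\leq c/2\qquad\text{for }k_{i-1}\leq j\leq k.
$$
Suppose that $\norm{\x_j-\vv_j}>r$ for some $j\in[k_{i-1},k)$. Then $\norm{\x_j-\uv_j}\geq R+\eps$, and by~\eqref{eq:outward}
$$
	\ip{\e_j}{\x_j-\vv_j}>c\norm{\e_j}-\frac c2\norm{\e_j}\geq\frac{\norm{\e_j}}{\ell_i}.
$$
So~\eqref{eq:refuted} fails at every such time, and $(\vv,r)\in\mathcal{U}_k$. Since $\x_k\in\mathcal{S}_k$,
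$$
	\norm{\x_k-\uv_k}\leq r+3/\ell_i+c/2\leq R+5\eps.
$$
This holds for all large $k$, as does $\norm{\x_k^*-\uv_k}\leq R+\eps$. Letting $\eps\to0$ proves (a).

(b) We use a sufficient condition for Assumption~\ref{as:general}. Let $\{\uv_k\}$ be locally almost periodic and write $t=\norm{\x-\uv_k}$. Suppose that, for some $\sigma,M>0$ and $D\geq0$, all large $k$ and all $\x$,
\begin{equation}\label{eq:sufficient}
\begin{split}
	\ip{\nabla f_k(\x)}{\x-\uv_k}&\geq\sigma t^2-Dt,\\
	\norm{\nabla f_k(\x)}&\leq M(1+t).
\end{split}
\end{equation}
For $t\geq D/\sigma+\eps$, the inner product is at least $\sigma\eps t$ and the norm is at most $M(1+1/\eps)t$. Hence Assumption~\ref{as:general} holds with $R=D/\sigma$ and $c=\sigma\eps/(2M(1+1/\eps))$.

Now take $\uv_k=-\A^{-1}\bv_k$, which is locally almost periodic with $\norm{\uv_k}\leq\beta/\lmin$. We have $\nabla f_k(\x)=\A(\x-\uv_k)+\nabla\varphi_k(\x)$ and $\norm{\nabla\varphi_k(\x)}\leq\Delta+\gamma t$. Thus~\eqref{eq:sufficient} holds with $\sigma=\lmin-\gamma$ and $D=\Delta$, and (a) gives~\eqref{eq:main}.
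\end{proof}

The bound~\eqref{eq:main} does not involve the model, its order, $\lmax$ or $n$. By Remark~\ref{rem:art}, it is what~\eqref{eq:old} would give, after division by $\lmin$, if both gains took their smallest conceivable values.

\subsubsection{Non-quadratic nominal costs}
The nominal cost need not be close to any fixed quadratic.

\begin{corollary}[Strongly convex nominal costs]\label{cor:convex}
Let $f_k=\hat f_k+\varphi_k$, where $\hat f_k$ is $\sigma$-strongly convex, $\norm{\nabla\hat f_k(\x)}\leq M(1+\norm{\x})$ for some $M$, and $\norm{\nabla\varphi_k(\x)}\leq\delta$. Then the output of~\eqref{eq:alg-free} satisfies
$$
	\limsup_{k\to\infty}\norm{\x_k-\x_k^*}\leq\frac2\sigma\Big(\delta+\inf_{\uv}\limsup_{k\to\infty}\norm{\nabla\hat f_k(\uv_k)}\Big),
$$
where the infimum is over all locally almost periodic sequences.
\end{corollary}
\begin{proof}
Fix $\{\uv_k\}$ and $D>\delta+\limsup_k\norm{\nabla\hat f_k(\uv_k)}$. Strong convexity gives the first inequality in~\eqref{eq:sufficient} for large $k$. The second holds, with a larger $M$, because $\{\uv_k\}$ is bounded. By Proposition~\ref{pr:main}(a) the error is at most $2D/\sigma$. The output depends on neither $\{\uv_k\}$ nor $D$, so we may take the infimum.
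\end{proof}

If the minimizer of $\hat f_k$ is locally almost periodic, the bound is $2\delta/\sigma$, and uniform smoothness of the $\hat f_k$ implies the growth condition. This covers $\hat f_k(\x)=\frac12(\x-\uv_k)^\top\A_k(\x-\uv_k)$ with bounded Hessians $\A_k\succeq\sigma\I$ that vary arbitrarily in time. The variation of $\A_k$ need not be small and does not contribute to the error.

\section{Lower Bounds}\label{sec:lower}
We now construct worst-case problems. The algorithm may know all of $\lmin,\lmax,\beta,\delta,\gamma$. We write $\x=(t,\y)\in\R\times\R^{n-1}$.

\subsection{Exact internal model}

\begin{proposition}[Lower bounds with a known model]\label{pr:lower}
Fix any $B_\mathrm{D}$ with a root on the unit circle, and any algorithm.
\begin{enumerate}
	\item[(a)] Some problem satisfying Assumption~\ref{as:quadratic} has $\limsup_k\norm{\e_k}\geq\Delta$. If $\gamma=0$, its costs are $\lmin$-strongly convex and $\limsup_k\norm{\x_k-\x_k^*}\geq\delta/\lmin$.
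	\item[(b)] If $\beta\geq\delta$ and $\lmax\geq\lmin+2\gamma$, some problem satisfying Assumption~\ref{as:quadratic} has
	$$
		\limsup_{k\to\infty}\norm{\x_k-\x_k^*}\geq\frac{E}{1+3\gamma/\lmin}.
	$$
\end{enumerate}
\end{proposition}
\begin{proof}
Let $e^{\mathrm{i}\omega}$ be the root and $c_k=\cos(\omega k)$. The $\mathcal{Z}$-transform of $c_k$ can be written with denominator $B_\mathrm{D}$, and $c_k\to1$ along a subsequence.

(a) Take $\A=\lmin\I$ and $\bv_k=(\beta c_k,\bm0)$. The point $\x_k$ is determined by $f_0,\ldots,f_{k-1}$, so $\varphi_k$ may depend on it. Choose a unit vector $\w_k$ with $\lmin\x_k+\bv_k=\norm{\lmin\x_k+\bv_k}\w_k$. Choose a symmetric orthogonal $\bm H_k$, a reflection or the identity, with $\bm H_k\x_k=\norm{\x_k}\w_k$. For $\varphi_k(\x)=\delta\w_k^\top\x+\frac\gamma2\x^\top\bm H_k\x$ we get
\begin{align*}
	\norm{\e_k}&=\norm{\lmin\x_k+\bv_k}+\delta+\gamma\norm{\x_k}\\
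	&\geq\delta+\frac{\gamma}{\lmin}\big(\norm{\lmin\x_k+\bv_k}+\lmin\norm{\x_k}\big)\geq\delta+\frac{\gamma\beta}{\lmin}|c_k|.
\end{align*}
If $\gamma=0$ the Hessian is $\lmin\I$, so $\norm{\x_k-\x_k^*}=\norm{\e_k}/\lmin$.

(b) Run the algorithm on the auxiliary costs
$$
	h_k(\x)=\frac{\lmin+\gamma}{2}t^2-(\beta-\delta)c_kt+\frac{\lmin}{2}\norm{\y}^2,
$$
and let $t_k$ be the first coordinate of its output $\x_k$. Take continuous functions $\chi_k:\R\to[0,1]$ with $\chi_k(t_k)=1$. For $s=\pm1$ define
\begin{align*}
	f_k^s(\x)&=h_k(\x)+s\Big(\frac\gamma2t^2+\delta c_kt\Big)+\varphi_k^s(\x),\\
	\varphi_k^s(\x)&=s\delta\int_0^t\big(1-(1+c_k)\chi_k(\tau)\big)d\tau\\
	&\quad+s\gamma\int_0^t\tau\big(1-2\chi_k(\tau)\big)d\tau.
\end{align*}
The quadratic $f_k^s-\varphi_k^s$ has a constant Hessian with eigenvalues in $\{\lmin,\lmin+2\gamma\}$. Its linear coefficient $-(\beta-\delta-s\delta)c_k$ has modulus at most $\beta$. The two terms of $\varphi_k^s$ satisfy Assumption~\ref{as:quadratic}(iii). So both problems are admissible. Moreover $\nabla f_k^s(\x_k)=\nabla h_k(\x_k)$, and by induction the algorithm produces the same $\{\x_k\}$ on both.

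Replacing $\chi_k$ by $0$ turns $f_k^s$ into a $(\lmin-\gamma)$-strongly convex quadratic, minimized at $\y=\bm0$ and
$$
	t=\frac{(\beta-\delta)c_k-s\delta(1+c_k)}{\lmin+\gamma+2s\gamma}.
$$
Choose the support of $\chi_k$ so short that $f_k^s$ is uniformly within $1/(k+1)$ of this quadratic. Their minimizers are then $O(k^{-1/2})$ apart. Along a subsequence with $c_k\to1$, the distance between the minimizers of the two problems therefore tends to
$$
	\frac{\beta+\delta}{\lmin-\gamma}-\frac{\beta-3\delta}{\lmin+3\gamma}
	=\frac{4(\lmin\delta+\beta\gamma)}{(\lmin-\gamma)(\lmin+3\gamma)}=\frac{2E}{1+3\gamma/\lmin}.
$$
On one of the two problems the asymptotic error is at least half of this.
\end{proof}

\subsection{Inexact internal model}
If $\gamma=0$ and the perturbed costs are $\lmin$-strongly convex, Proposition~\ref{pr:model} gives the error $\delta/\lmin$, which is half of~\eqref{eq:main}. Any uncertainty in the frequency cancels this advantage.

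\begin{proposition}[Lower bound with an inexact model]\label{pr:inexact}
Let $\gamma=0$ and $\beta\geq\delta>0$, and let $J\subset(0,\pi)$ be a non-empty open interval. For every algorithm there are $\omega\in J$ and numbers $y_k$ with $|y_k-\beta\sin(\omega k)|\leq\delta$ such that, on the costs $f_k(\x)=\frac{\lmin}{2}\norm{\x}^2+y_kt$,
$$
	\limsup_{k\to\infty}\norm{\x_k-\x_k^*}\geq2\delta/\lmin.
$$
\end{proposition}
\begin{proof}
We proceed in stages. At the start of a stage we have $y_0,\ldots,y_{K-1}$ and a non-empty open interval $J'$ such that
\begin{equation}\label{eq:stage}
	|y_k-\beta\sin(\omega k)|<\delta\qquad\text{for }k<K,\ \omega\in J'.
\end{equation}
Initially $K=0$ and $J'=J$. Given $a\in(0,\delta)$, let $\vartheta=\arcsin(a/\beta)$. Choose $\omega_0\in J'\cap2\pi\mathbb{Q}$ and an integer $T>K$ such that $\omega_0T\in2\pi\Z$ and $\omega_{\pm1}:=\omega_0\pm\vartheta/T\in J'$. For $K\leq k<T$ set $y_k=\beta\sin(\omega_0k)\cos(\vartheta k/T)$, so that
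$$
	|y_k-\beta\sin(\omega_{\pm1}k)|=\beta|\cos(\omega_0k)|\sin(\vartheta k/T)\leq a.
$$
These values determine $\x_T$. Choose $s=\pm1$ with $st_T\geq0$, where $t_T$ is the first coordinate of $\x_T$, and set $y_T=2sa$. Then
$$
	\norm{\x_T-\x_T^*}\geq|t_T+y_T/\lmin|\geq2a/\lmin,
$$
while $|y_T-\beta\sin(\omega_sT)|=a<\delta$. By continuity,~\eqref{eq:stage} holds with $T+1$ in place of $K$ on an open interval around $\omega_s$ whose closure lies in $J'$. This ends the stage. Repeat with $a\uparrow\delta$, and take $\omega$ in the intersection of the nested intervals.
\end{proof}

Table~\ref{tab:minimax} collects the exact values that follow from Propositions~\ref{pr:model}--\ref{pr:inexact}. They also show that the bound $2\delta/\sigma$ of Corollary~\ref{cor:convex} and the factor $2$ in Proposition~\ref{pr:main}(a) cannot be improved.

\begin{table}[!ht]
\centering
\caption{Minimax asymptotic tracking error under Assumption~\ref{as:quadratic}, for $\gamma=0$, $\beta\geq\delta$, and models with a root on the unit circle.}
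\label{tab:minimax}
\begin{tabular}{lcc}
	Perturbed costs $f_k$ & Model known & Model unknown\\
	\hline
	Unrestricted & $2\delta/\lmin$ & $2\delta/\lmin$\\
	$\lmin$-strongly convex & $\delta/\lmin$ & $2\delta/\lmin$\\
	\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusions}
We showed that the optimal worst-case tracking error under bounded perturbations can be attained without an internal model, without knowledge of any constant, and without quadratic structure. An exact model halves this error for perturbed quadratics that keep their strong convexity, whereas an approximate one gives no asymptotic advantage.

Several questions remain open. For $\gamma>0$ we found the minimax gradient norm exactly, but our bounds on the tracking error differ by the factor $1+3\gamma/\lmin<4$. Our lower bounds concern deterministic algorithms. Like \cite[Proposition~3]{bcz}, our results require bounded signals, and so exclude ramps. Finally, we do not know whether the guarantee of Proposition~\ref{pr:main} can be achieved with a transient short enough for practical use.

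\appendix[Proofs of Lemmas~\ref{lem:recurrence} and~\ref{lem:feasibility}]
We rely on three classical facts.
\begin{enumerate}
	\item[(r1)] (Weyl) If $a$ is irrational, then
	$$
		\lim_{T\to\infty}\ \sup_{b\in\R}\Big|\frac1T\sum_{t=1}^Te^{2\pi\mathrm{i}(at^2+bt)}\Big|=0.
	$$
	This follows from van der Corput's inequality \cite[Ch.~1, Sec.~3]{kuipers}. The convergence is uniform because the correlation at lag $h\geq1$ is a geometric sum of modulus at most $1/|\sin(2\pi ah)|$ for every $b$.

	\item[(r2)] (Helly \cite{rockafellar}) If finitely many convex sets in $\R^n$ have no common point, then some subfamily of at most $n+1$ of them has no common point.

	\item[(r3)] If $\p$ minimizes the maximum $\Psi$ of finitely many differentiable convex functions on $\R^n$, then there are at most $n+1$ of these functions $q_a$, and weights $\mu_a>0$ of sum one, such that $q_a(\p)=\Psi(\p)$ and $\sum_a\mu_a\nabla q_a(\p)=\bm0$. This is the condition $\bm0\in\partial\Psi(\p)$ together with Carath\'eodory's theorem \cite{rockafellar}.
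\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:recurrence}]
Collect the frequencies of the given sequences in $\bom\in\TT^d$, where $d=(2n+2)\ell$, padding with zeros if needed. Let $\y=\pi^{-1}\arctan\p$, componentwise, and $\bal=(\alpha_1,\ldots,\alpha_n)$. If $t\bom$ is within $\rho$ of $\bm0$, then $\norm{\vv_{j-t}-\vv_j}\leq2\pi\ell\rho$. Also, $\y$ ranges over a compact subset of $(-\frac12,\frac12)^n$. Hence there is $\rho\in(0,\frac12)$, depending only on $\ell$ and $n$, for which it suffices to find $t\in\{1,\ldots,T_\ell\}$ such that both
$$
	t\bom\in\TT^d\quad\text{and}\quad\w_t:=(j-t)^2\bal-\y\in\TT^n
$$
are within $\rho$ of $\bm0$. We then take $j'=j-t$.

Fix continuous functions $\chi:\TT^d\to[0,1]$ and $\psi:\TT^n\to[0,1]$ that equal $1$ within distance $\rho/2$ of $\bm0$ and vanish beyond distance $\rho$. Let $\bar\psi>0$ be the mean of $\psi$.

Partition $\TT^d$ into $Q$ cubes of side at most $\rho/2$. One cube contains $t\bom$ for at least $T/Q$ of the indices $0\leq t\leq T$. Subtracting the least such index from the others gives
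\begin{equation}\label{eq:pigeonhole}
	\frac1T\sum_{t=1}^T\chi(t\bom)\geq\frac1Q-\frac1T.
\end{equation}
Next, uniformly in $\bom$, $\y$ and $j$,
\begin{equation}\label{eq:independent}
	\lim_{T\to\infty}\frac1T\sum_{t=1}^T\chi(t\bom)\big(\psi(\w_t)-\bar\psi\big)=0.
\end{equation}
To see this, replace $\chi$ by a character of $\TT^d$, and $\psi-\bar\psi$ by the character of $\TT^n$ with index $\bm m\in\Z^n\setminus\{\bm0\}$. The phase is then quadratic in $t$ with the irrational leading coefficient $\ip{\bm m}{\bal}$, and (r1) applies. The general case follows by approximating $\chi$ and $\psi-\bar\psi$ uniformly by trigonometric polynomials, the latter with zero mean.

By~\eqref{eq:pigeonhole} and~\eqref{eq:independent}, there is $T=T_\ell$, independent of $\bom,\y,j$, with $\sum_{t=1}^T\chi(t\bom)\psi(\w_t)>0$. Any non-zero term provides the required $t$.
\end{proof}

The idea of the next proof is the following. If some unrefuted tubes have no common point, there is a point at which any gradient refutes one of the tubes surrounding it. The probing signal came close to that point at an earlier time, when these tubes were in nearly the same position. So further tubes must have blocked the probe, and they made the conflict worse by a definite amount. This cannot be repeated indefinitely. The use of strong convexity to quantify the increase is familiar from core-set constructions for enclosing balls \cite{badoiu}.

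\begin{proof}[Proof of Lemma~\ref{lem:feasibility}]
Property~\eqref{eq:feasible} implies $\mathcal{S}_k\neq\emptyset$, so it suffices to prove it by induction on $k$. It is trivial at level $0$. Suppose that it holds at all times before $k$ and fails at $k$, which lies in a block $i$ of level $\ell=\ell_i\geq1$. Write
$$
	\eta=\eta_\ell,\quad N=N_\ell,\quad\theta=\frac1{4\ell^4},\quad\mathcal{B}=\{\x:\norm{\x}\leq\ell\}.
$$
All tubes below have centers in $\mathcal{T}_\ell$, whose values lie in $\mathcal{B}$. By (r2) there is $\mathcal{F}\subseteq\mathcal{U}_k$, with at most $n+1$ elements, such that the closed balls of center $\vv_k$ and radius $r+1/\ell$, $(\vv,r)\in\mathcal{F}$, have no common point.

\emph{Step 1: a measure of conflict.}
Let $j\in[k_{i-1},k)$, and let $\ell'\leq\ell$ be the level of its block. Define $\Psi_j(\x)$ as the maximum of the quadratics
\begin{subequations}
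\begin{align}
	\theta\big(\norm{\x-\vv_k}^2-(r+1/\ell)^2\big),&\quad(\vv,r)\in\mathcal{F},\label{eq:type1}\\
	\norm{\x-\vv_j}^2-(r+1/\ell')^2,&\quad(\vv,r)\in\mathcal{U}_j.\label{eq:type2}
\end{align}
\end{subequations}
The family~\eqref{eq:type1} does not depend on $j$, and~\eqref{eq:type2} is empty if $\ell'=0$. Let $\p_j$ be the unique minimizer of $\Psi_j$, and $m_j=\Psi_j(\p_j)$.

At every point some quadratic~\eqref{eq:type1} is positive, so $m_j>0$. By the induction hypothesis, there is a point where all the quadratics~\eqref{eq:type2} are non-positive. This remains true after projecting the point onto $\mathcal{B}$, where the quadratics~\eqref{eq:type1} are at most $4\ell^2\theta$. Therefore
\begin{equation}\label{eq:range}
	0<m_j\leq\ell^{-2}.
\end{equation}
In particular $\norm{\p_j-\vv_j}\leq r+2/\ell'$ for all $(\vv,r)\in\mathcal{U}_j$, and so
\begin{equation}\label{eq:interior}
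	\{\x:\norm{\x-\p_j}\leq1/\ell\}\subseteq\mathcal{S}_j.
\end{equation}

Apply (r3) to $\Psi_j$, and call the resulting quadratics the \emph{basis} at time $j$. Write them as $q_a(\x)=\theta_a(\norm{\x-\cv_a}^2-\rho_a^2)$, with $\theta_a\in\{\theta,1\}$. Then
\begin{equation}\label{eq:balance}
	\sum_a\mu_a\theta_a(\p_j-\cv_a)=\bm0.
\end{equation}
Thus $\p_j$ is a convex combination of the $\cv_a$, and $\p_j\in\mathcal{B}$. Expanding the squares around $\p_j$ gives
\begin{equation}\label{eq:growth}
	\sum_a\mu_aq_a(\x)\geq m_j+\theta\norm{\x-\p_j}^2\qquad\text{for all }\x.
\end{equation}

\emph{Step 2: a chain of earlier times.}
We define $k>j_1>\cdots>j_N$. Obtain $j_1$ from Lemma~\ref{lem:recurrence}, applied at time $k$ to the point $\bm0$ and the centers of the tubes in $\mathcal{F}$. Obtain $j_{s+1}$ by applying the lemma at time $j_s$ to the point $\p_{j_s}$ and the centers of the tubes in $\mathcal{F}$ and in the basis at time $j_s$. These are at most $2n+2$ sequences.

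Each step goes back by at most $T_\ell$, so by~\eqref{eq:level} all the $j_s$ lie in $[k_{i-1},k)$. Moreover
\begin{equation}\label{eq:drift}
	\norm{\vv_{j_s}-\vv_k}\leq N\eta\qquad\text{for }(\vv,r)\in\mathcal{F},\ s\leq N.
\end{equation}

\emph{Step 3: the minimizer moves.}
Let $j=j_s$ and $j'=j_{s+1}$ lie in the same block. We claim that
\begin{equation}\label{eq:move}
	\norm{\p_{j'}-\p_j}>\frac1{2\ell}.
\end{equation}
Suppose not. Since $\norm{\bxi_{j'}-\p_j}\leq\eta\leq1/(2\ell)$, inclusion~\eqref{eq:interior} at time $j'$ gives $\bxi_{j'}\in\mathcal{S}_{j'}$. Hence $\x_{j'}=\bxi_{j'}$.

By~\eqref{eq:balance}, some $q_a$ in the basis at time $j$ has $\ip{\e_{j'}}{\p_j-\cv_a}\leq0$. Let $(\vv,r)$ be its tube. From $q_a(\p_j)=m_j>0$ we get $\norm{\p_j-\cv_a}>r+1/\ell$. We also have $\norm{\vv_{j'}-\cv_a}\leq N\eta$. This follows from~\eqref{eq:drift} if $q_a$ is of type~\eqref{eq:type1}, and from the choice of $j'$ if it is of type~\eqref{eq:type2}. By~\eqref{eq:eta},
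$$
	\norm{(\x_{j'}-\vv_{j'})-(\p_j-\cv_a)}\leq(N+1)\eta\leq1/\ell.
$$
It follows that
$$
	\norm{\x_{j'}-\vv_{j'}}>r,\qquad\ip{\e_{j'}}{\x_{j'}-\vv_{j'}}\leq\norm{\e_{j'}}/\ell.
$$
So the tube is refuted at time $j'$, at level $\ell$ and at every lower positive level. For type~\eqref{eq:type1} this contradicts $(\vv,r)\in\mathcal{U}_k$, because $k_{i-1}\leq j'<k$. For type~\eqref{eq:type2} it contradicts $(\vv,r)\in\mathcal{U}_j$, because $j'$ precedes $j$ in the same block. This proves~\eqref{eq:move}.

\emph{Step 4: the conflict grows.}
With $j$ and $j'$ as in Step~3, we have $\mathcal{U}_j\subseteq\mathcal{U}_{j'}$. So each $q_a$ in the basis at time $j$ also appears in $\Psi_{j'}$, with its center moved by at most $\eta$ within $\mathcal{B}$. Such a move changes its values on $\mathcal{B}$ by at most $4\ell\eta$. By~\eqref{eq:growth} and~\eqref{eq:move},
\begin{align*}
	m_{j'}&\geq\sum_a\mu_aq_a(\p_{j'})-4\ell\eta\\
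	&\geq m_j+\frac{\theta}{4\ell^2}-4\ell\eta=m_j+\frac{1}{32\,\ell^6}.
\end{align*}
The times $j_s$ that lie in one block are consecutive in the chain, so by~\eqref{eq:range} there are at most $32\ell^4$ of them. The chain is contained in blocks $i-1$ and $i$. Hence $N\leq64\ell^4$, which contradicts~\eqref{eq:eta}.
\end{proof}

\end{document}
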